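# Heavy-Tailed Shocks Induce Cause-Only Predictions in SGD Training of Rectified Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether ordinary training in a single environment can prefer a cause to an effect that predicts the label better. We prove that it can, for squared-ReLU attention with positional keys (equivalently, a rectified diagonal linear network). The data come from any linear structural equation model on a directed acyclic graph whose independent, centered shocks have bounded densities and a common tail index $\alpha>2$. Training is single-sample SGD on the squared loss with steps $(n+t)^{-\gamma}$ and no regularizer. For $\gamma$ in an explicit nonempty interval ending at $2/\alpha$, the predictor converges to the exact causal coefficients, with probability tending to one as $n\to\infty$. For $2/\alpha<\gamma\le1$ it converges instead to least squares. No dominance or faithfulness assumption is needed. The mechanism is that a single shock can kill a unit attending to an effect, while training cancels the shocks that could kill a unit attending to a cause. Under the same assumptions, masked prediction recovers the whole weighted causal graph. For linear predictors, population gradient descent on the squared loss cannot have these guarantees.

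## 1 Introduction

Risk minimization has a good reason to use the effects of a label. In a chain $x\to y\to z$, the effect $z$ reveals part of the noise in $y$, which the cause $x$ cannot predict. The causal predictor is therefore usually not even a stationary point of the risk. Methods that recover it typically add several environments, an invariance penalty or an independence test (Shimizu et al., 2011; Peters et al., 2016; Arjovsky et al., 2019).

A recent manuscript (Anonymous, henceforth [CCO]) proposes that the optimizer can do this work unaided. It studies two-key softmax attention with a squared-parameter head, trained in three scheduled stages. The attention is to select $x$ when one causal coordinate dominates its competitors in correlation with $y$. Under that assumption, preferring the cause and preferring the strongest feature coincide. The case that separates them is left open:

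*Can unregularized training in one environment discard an effect that predicts the label better than its cause does, and stay causal forever?*

We give a positive answer in a simple model. We take the signed squared head proposed in [CCO], rectify it, and train all parameters by SGD. A unit dies when one gradient step carries it across zero. For heavy-tailed data, we show that the causal structure decides which units die. We call this *Shock Crowding-Out* (SCO).

### 1.1 Our Contribution

All results concern the model of Section 4.1.2, trained on one fresh sample per step.

- **Convergence to the causes.** In every linear structural equation model whose shocks satisfy Condition 1(a), SGD with a small initial step converges to the causal coefficients with high probability, for an explicit range of decay exponents. Edge weights and noise scales are arbitrary, and some hidden confounding is allowed (Theorem 2).
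- **A sharp transition.** The limit changes from the causal predictor to least squares as the decay exponent crosses $2/\alpha$ (Theorem 2).
- **The whole graph.** In the causal range and with no hidden variables, predicting each variable from the others recovers the weighted DAG (Corollary 2).
- **Nonlinear effects.** A finite-horizon guarantee also covers $z=f(y)+\xi$ with Lipschitz $f$, bounded causes and heavy-tailed $\xi$ (Theorem 1).

## 2 Related Work

**Spurious Correlations and Invariance Learning.** The closest theorem is due to Xu et al. (2024). They show that large-step SGD learns the invariant signal in matrix sensing if each batch comes from one of several sufficiently different environments. They also show that pooled large-batch SGD fails in their setting. The idea that multiplicative noise suppresses spurious directions is theirs. We use i.i.d. samples from one distribution.

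Our question and the squared head come from [CCO], but we use none of its results. As printed, its Condition 2(iii) asks for $\frac34|x_1|>rB_x$ although $|x_1|\le B_x$ and $r\ge1$, so that hypothesis needs amending. Nichani et al. (2024) prove that attention learns latent causal structure in sequences, where the order of the variables is given.

**Causal Discovery.** Linear non-Gaussian models are known to be identifiable (Shimizu et al., 2006). DirectLiNGAM tests whether residuals are independent of regressors (Shimizu et al., 2011). Gnecco et al. (2021) recover a causal order from extremes in heavy-tailed models with nonzero total effects. These algorithms are designed for causal discovery, and we claim no new identifiability result. Le Priol et al. (2021) and Tamim (2026) compare the adaptation or training speed of models fitted in opposite directions. To our knowledge, it has not been shown before that one run of unregularized squared-loss SGD converges to the causal coefficients throughout such a model class.

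**Implicit Bias.** Heavy-tailed gradient noise can select wide minima (Şimşekli et al., 2019; Wang et al., 2022), and Lévy-driven annealing has a critical polynomial cooling rate (Pavlyukevich, 2007). Gradient noise can also collapse or kill units (Chen et al., 2023; Dufort-Labbé et al., 2024), and large steps can reduce reliance on spurious features (Barsbey et al., 2025). We identify the deleted features in causal terms.

Our proofs borrow three tools: the relative-entropy analysis of multiplicative updates (Kivinen & Warmuth, 1997), the shrinkage of products of paired weights under SGD (Pesme et al., 2021), and the use of an earlier iterate as a comparator (Shamir & Zhang, 2013).

## 3 SCO: A Phenomenon in Stochastic Training

This section is informal. Write $r$ for the residual and $\eta$ for the step size. In our model, a step multiplies the two weights of feature $j$ by $1\pm\eta rX_j$. A weight that reaches or crosses zero never moves again.

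### 3.1 Why SCO Arises

**(I) Effects are exposed.** An effect has noise of its own, absent from the label. If the model uses the effect, this noise enters both $X_j$ and $r$. One shock of size $\eta^{-1/2}$ then kills a unit. This happens at rate $\eta^{\alpha/2}$.

**(II) Causes are protected.** A shock to a cause also enters the label. Training cancels it in the residual, even while effects are in use. The two factors of $rX_j$ become nearly independent, so fatal steps are much rarer.

A decaying step size can make the first kind of death almost certain and leave the second unlikely over the entire run.

### 3.2 Correlations Alone Cannot Identify the Causes

Fix a positive definite covariance for $(X,y)$ and any subset of the features. Some heavy-tailed model with that covariance has the regression on that subset as its causal predictor (Example 1). For linear predictors, population gradient descent on the squared loss follows the same path on all these models. Its stochastic version tells them apart.

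## 4 Theoretical Analysis of Shock Crowding-Out

### 4.1 Problem Setup

#### 4.1.1 Data Generative Process

The features $X\in\mathbb R^d$ consist of two blocks $x$ and $z$, and the learner does not know the split. We write
$$y=\langle\beta,x\rangle+\epsilon,\qquad z=\Pi x+w,\qquad \beta^*=(\beta,0),\qquad \Sigma=\mathbb E[XX^\top].$$
The causal predictor is $\langle\beta^*,X\rangle$. Either block may be empty, and $\beta$ may have zero entries. The samples $(X_t,y_t)$, $t\ge0$, are i.i.d.

#### 4.1.2 Model Architecture

Token $j$ has value $X_j$, and its key is the $j$th standard basis vector. Two heads have trainable queries $u^+,u^-\in\mathbb R^d$ and output signs $+$ and $-$. Attention weights are squared ReLUs of the logits, as in Hua et al. (2022). Thus
$$\hat y=\langle b,X\rangle,\qquad b_j=a_j^+-a_j^-,\qquad a_j^\pm=(u_j^\pm)_+^2 .$$

A *unit* is a pair $i=(j,\pm)$, with input $\Phi_i=\pm X_j$. It is *live* if $u_i>0$ and *dead* otherwise. We start from $u_i=1$ and run SGD on $\frac14(y-\hat y)^2$ with steps $\eta_t$. This gives exactly
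$$a_{t+1,i}=a_{t,i}\,(1+\kappa_{t,i})_+^2,\qquad \kappa_{t,i}=\eta_tr_t\Phi_{t,i},\qquad r_t=y_t-\langle b_t,X_t\rangle. \tag{1}$$

#### 4.1.3 Heavy-Tail Conditions

Fix $\alpha>2$ and $K\ge1$. All tail bounds below are required for $A\ge1$.

**Condition 1 (linear model).** *We have $\epsilon=\langle g,e\rangle$ and $w=Qe$, where:*

*(a) The shocks $e_1,\dots,e_m$ are independent of each other and of $x$. They are centered, have bounded densities, and satisfy $A^{-\alpha}/K\le\Pr(|e_l|>A)\le KA^{-\alpha}$.*

*(b) $\mathbb E[xx^\top]\succ0$ and $\Pr(\|x\|>A)\le KA^{-\alpha}$.*

*(c) $g\ne0$, and the columns of $Q$ with $g_l=0$ form a matrix of full row rank.*

Call $z_j$ **spurious** if it shares a shock with $\epsilon$, that is, if $g_lQ_{jl}\ne0$ for some $l$.

Every linear structural equation model on a DAG over $(X,y)$, with independent shocks distributed as in (a), satisfies Condition 1. Let $x$ be the non-descendants of $y$, let $z$ be its descendants, and let $e$ collect the shocks of $y$ and $z$. In a topological order, the shocks of $z$ enter $z$ through a unit triangular matrix, which gives (c). Here $\beta^*$ lists the weights of the edges into $y$. The spurious features are the descendants on which $y$ has nonzero total effect.

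Condition 1 also allows hidden common causes of $y$ and $z$, and arbitrary dependence within $x$. Part of our analysis needs less.

**Condition 2 (nonlinear effects allowed).**

*(a) $\Sigma\succ0$ and $\Pr(\|(X,y)\|>A)\le KA^{-\alpha}$.*

*(b) $\mathbb E[\epsilon x]=0$, $\mathbb E[wx^\top]=0$, and $\mathbb E\big[\|x\|^q(|\epsilon|+\|w\|)^q\big]<\infty$ for some $q>\alpha/2$.*

*(c) $z=z^\circ+\xi$, where $\xi$ is independent of $(x,y,z^\circ)$ and $\Pr(|\langle v,\xi\rangle|>A)\ge A^{-\alpha}/K$ for all unit vectors $v$.*

Condition 1 implies Condition 2, possibly with a larger $K$ (Appendix A.1). Condition 2 also covers the chain $z=f(y)+\xi$ of [CCO], with bounded $x$ and $\epsilon$ and Lipschitz $f$, once $\xi$ is replaced by independent Student $t_\alpha$ coordinates. In that case take $\Pi$ to be the least-squares coefficient of $z$ on $x$.

### 4.2 Main Result

Constants $C,c>0$ may depend on the data distribution and on the exponents in each statement. They do not depend on $\eta$, $n$ or $t$.

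**Theorem 1 (Mechanism of SCO).** *Assume Condition 2. There is $\zeta_0=\zeta_0(\alpha,q)>0$ such that the following holds for each $\zeta\in(0,\zeta_0]$. Let $0<\eta\le1$ and $T=\lceil\eta^{-\alpha/2-\zeta}\rceil$. Suppose that*
$$\eta/2\le\eta_t\le\eta,\qquad 0\le\eta_t-\eta_{t+1}\le\eta/T\qquad(t<T),$$
*as holds for constant steps. Then, with probability at least $1-C\eta^{\zeta/\alpha}$:*

1. *every unit of $x$ is live at time $T$;*
2. *$\frac1T\sum_{t<T}\|b_t-\beta^*\|\le\eta^{\zeta/\alpha}$;*
3. *if Condition 1 holds, both units of every spurious feature are dead at time $\lfloor T/2\rfloor$.*

Decaying steps make this outcome permanent. Define
$$\gamma_0(\alpha)=\max\Big\{\frac4\alpha-1,\ \frac4{3\alpha},\ \frac2{\alpha+2}\Big\}.$$
For every $\alpha>2$ we have $1/\alpha<\gamma_0(\alpha)<2/\alpha$.

**Theorem 2 (The decay exponent selects the limit).** *Assume Condition 1, and let $\eta_t=(n+t)^{-\gamma}$ with an integer $n\ge1$.*

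*(a) **Causal regime.** Let $\gamma_0(\alpha)<\gamma<2/\alpha$. With probability at least $1-Cn^{-c}$, all units of spurious features are dead by time $n$, no unit of $x$ ever dies, and*
$$\lim_{t\to\infty}b_t=\beta^*.$$

*(b) **Correlational regime.** Let $2/\alpha<\gamma\le1$. With probability at least $1-Cn^{-c}$, no unit ever dies and $b_t\to\Sigma^{-1}\mathbb E[yX]$. This limit differs from $\beta^*$ whenever $\mathbb E[\epsilon z]\ne0$.*

*(c) **Decay is necessary.** Let $0\le\gamma\le1/\alpha$. If some $x_j$ with $\beta_j\ne0$ takes both signs with positive probability, then $\Pr(b_t\to\beta^*)=0$.*

For example, the usual inverse square root schedule is in the causal regime for all $8/3<\alpha<4$.

**Corollary 1 (Robust generalization).** *On the event in Theorem 2(a), predictions from time $n$ onward do not depend on any spurious feature. Under every test law with finite second moments and $y=\langle\beta,x\rangle+\epsilon'$, the mean squared error tends to $\mathbb E[\epsilon'^2]$.*

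**Corollary 2 (Masked prediction learns the DAG).** *Let $W=BW+e$ be a fully observed linear model on a DAG, with independent shocks distributed as in Condition 1(a). Give each variable its own pair of queries, and train it to predict that variable from the others with the steps of Theorem 2(a). With probability at least $1-Cn^{-c}$, the matrix of learned coefficients converges to $B$.*

Corollary 1 follows because the test risk is continuous in $b$. Corollary 2 is a union bound over the variables.

## 5 Further Discussion

**Positioning of SCO.** SGD here gives up a lower training risk, which the model can represent, and converges to a higher one. The cause may be almost uncorrelated with the label while the effect is almost a copy of it (Example 2). In masked prediction, the risk minimizer has the undirected off-diagonal support of the precision matrix. The edge directions in Corollary 2 therefore come from the gradient noise.

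**Limits.** The attention is unnormalized and its keys are positional. We prove nothing about softmax attention or deep Transformers. The causal range of $\gamma$ depends on $\alpha$, and we have not tracked how the constants depend on $d$. The cases $1/\alpha<\gamma\le\gamma_0$ and $\gamma=2/\alpha$ are open, and we do not claim that $\gamma_0$ is optimal. Hidden confounding between $x$ and $y$ is excluded. Some assumption on the noise is unavoidable, since Gaussian shocks make the target unidentifiable (Example 1).

## 6 Conclusion

For heavy-tailed linear causal models and rectified positional attention, SGD with suitably decaying steps separates causes from effects whatever their correlations with the label. It needs one environment and the squared loss. When the steps decay faster than the critical rate $t^{-2/\alpha}$, up to $t^{-1}$, the same algorithm returns least squares.

## References

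Anonymous [CCO]. Strong correlations induce cause only predictions in Transformer training. Manuscript under double-blind review.

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

M. Barsbey, L. Prieto, S. Zafeiriou, and T. Birdal. Large learning rates simultaneously achieve robustness to spurious correlations and compressibility. arXiv:2507.17748, 2025.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. In *NeurIPS*, 2023.

S. Dufort-Labbé et al. Maxwell's demon at work: Efficient pruning by leveraging saturation of neurons. arXiv:2403.07688, 2024.

N. Gnecco, N. Meinshausen, J. Peters, and S. Engelke. Causal discovery in heavy-tailed models. *Annals of Statistics*, 49(3), 2021.

W. Hua, Z. Dai, H. Liu, and Q. Le. Transformer quality in linear time. In *ICML*, 2022.

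J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1), 1997.

R. Le Priol, R. Babanezhad, Y. Bengio, and S. Lacoste-Julien. An analysis of the adaptation speed of causal models. In *AISTATS*, 2021.

E. Nichani, A. Damian, and J. D. Lee. How Transformers learn causal structure with gradient descent. In *ICML*, 2024.

I. Pavlyukevich. Cooling down Lévy flights. *Journal of Physics A*, 40, 2007.

S. Pesme, L. Pillaud-Vivien, and N. Flammarion. Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. In *NeurIPS*, 2021.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *JRSS B*, 78(5), 2016.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

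S. Shimizu, P. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

S. Shimizu et al. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR*, 12, 2011.

U. Şimşekli, L. Sagun, and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. In *ICML*, 2019.

A. Tamim. Causal direction from convergence time: Faster training in the true causal direction. arXiv:2602.22254, 2026.

X. Wang, S. Oh, and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. In *ICLR*, 2022.

Y. Xu, Y. Gu, and C. Fang. The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing. In *NeurIPS*, 2024.

## A Appendix

### A.1 Preliminaries

Step $t$ uses sample $t$ and leads from time $t$ to time $t+1$. We write $\mathbb E_t$ for expectation given the earlier samples. By enlarging $C$, we may assume that $\eta$ is small in Theorem 1 and that $n$ is large in Theorem 2(a,b).

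**Condition 1 implies Condition 2.** The upper tail bound is immediate. If $\langle v^x,x\rangle+\langle v^z,z\rangle=0$ almost surely, then $Q^\top v^z=0$. Hence $v^z=0$, and then $v^x=0$. So $\Sigma\succ0$. Independence of $x$ and $e$ gives (b) for every $q\in(\alpha/2,\alpha)$.

For (c), let $\xi$ be the part of $Qe$ coming from the shocks with $g_l=0$. For unit $v$, some shock has coefficient of size at least $c$ in $\langle v,\xi\rangle$. The sum of the other terms is independent of that shock, and is at most $C$ in size with probability at least $1/2$. This gives the lower tail bound.

**Basic bounds.** Put $H=1+\|X\|^2+y^2$ and $S=1+\sum_ia_i$. Then, for all $A>0$,
$$\Pr(H>A)\le CA^{-\alpha/2},\qquad \|b\|\le S-1,\qquad |r|\le S\sqrt H,\qquad |\kappa_{t,i}|\le\eta_tS_tH_t. \tag{2}$$
In particular, $\mathbb EH^\mu<\infty$ for $\mu<\alpha/2$.

Each step multiplies $a_j^+a_j^-$ by $(1-\kappa_{(j,+)}^2)_+^2$. This product is therefore nonincreasing and at most $1$. Hence $\min(a_j^+,a_j^-)\le1$, and
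$$S\le1+2d+\|b\|_1. \tag{3}$$

For $a^\circ\ge0$ supported on live units, with coefficient vector $b^\circ$, define
$$D(a^\circ\|a)=\sum_i\Big(a_i-a_i^\circ+a_i^\circ\log\frac{a_i^\circ}{a_i}\Big)\ge0 .$$
The logarithmic term is zero when $a_i^\circ=0$.

**Lemma 1.** *If $|\kappa_{t,i}|\le1/2$ for all live $i$, then*
$$0\le D(a^\circ\|a_{t+1})-D(a^\circ\|a_t)-2\eta_tr_t\langle b_t-b^\circ,X_t\rangle\le\sum_i(a_{t,i}+2a_i^\circ)\kappa_{t,i}^2 .$$

*Proof.* The increment of $D$ is $\sum_i[a_i(2\kappa_i+\kappa_i^2)-2a_i^\circ\log(1+\kappa_i)]$. Use $\kappa-\kappa^2\le\log(1+\kappa)\le\kappa$ and $\sum_i(a_i-a_i^\circ)\kappa_i=\eta_tr\langle b-b^\circ,X\rangle$. ∎

**Lemma 2.** *Fix $s$ and $0<\lambda\le1$. Suppose that, for $k\ge s$, the variable $Y_k$ is determined by samples $0,\dots,k$ and satisfies $|Y_k|\le\lambda$ and $\mathbb E_kY_k^2\le\lambda\eta_k$. With probability at least $1-\exp(-\lambda^{-1/4})$, for all $t>s$,*
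$$\sum_{k=s}^{t-1}(Y_k-\mathbb E_kY_k)\le\lambda^{1/4}\Big(1+\sum_{k=s}^{t-1}\eta_k\Big).$$

*Proof.* Since $e^v\le1+v+v^2$ for $v\le1$, the process $\exp\big(\lambda^{-1/2}\sum(Y_k-\mathbb E_kY_k)-\sum\eta_k\big)$ is a supermartingale. Apply Ville's maximal inequality at level $\exp(\lambda^{-1/4})$. ∎

### A.2 Proof of Theorem 1

Stage 1 bounds the weights, Stage 2 protects $x$, and Stage 3 removes $z$. These are stages of the proof only, and the algorithm is the same throughout.

Let $\mu$ be the midpoint of $(1,\min\{2,\alpha/2\})$, and set
$$\theta=\frac{\mu-1}{2\alpha},\qquad R=\eta^{-5\zeta},\qquad \mathcal B_t=\{\eta RH_t>1/2\}.$$
Then $4\theta<2\alpha\theta=\mu-1<\alpha/2-1$. The constants in $O(\zeta)$ depend only on $\alpha$ and $q$, and we take $\zeta_0$ small enough for the finitely many comparisons below. By (2),
$$\Pr(\mathcal B_t)\le C(\eta R)^{\alpha/2},\qquad \mathbb E\big[\eta RH_t\mathbf 1_{\mathcal B_t}+(\eta RH_t)^2\mathbf 1_{\mathcal B_t^c}\big]\le C(\eta R)^\mu. \tag{4}$$

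#### A.2.1 Stage 1: The weights stay bounded

**Lemma 3.** $\Pr(\max_{t\le T}S_t>R)\le C\eta^\zeta$.

*Proof.* Call step $t$ *large* if $H_t>\eta^{\theta-1}$. Let $Y_t=S_{t+1}-S_t$ if $t<T$, $S_t\le R$ and the step is not large. Otherwise let $Y_t=0$. In the first case all $|\kappa_i|\le1/2$, and
$$Y_t=2\eta_tr_t\langle b_t,X_t\rangle+\sum_ia_{t,i}\kappa_{t,i}^2,\qquad |Y_t|\le3\eta R^2H_t .$$
Thus $|Y_t|\le3R^2\eta^\theta$ and $\mathbb E_tY_t^2\le CR^4\eta^{1+\theta}$. So Lemma 2 applies with $\lambda=\eta^{\theta/2}$.

Also $\mathbb E[H\mathbf 1\{H>\eta^{\theta-1}\}]\le C\eta^{(1-\theta)(\mu-1)}\le C\eta^\theta$. Hence, when $t<T$ and $S_t\le R$,
$$\mathbb E_tY_t\le2\eta_t\big(\langle b_t,\mathbb E[yX]\rangle-b_t^\top\Sigma b_t\big)+CR^3\eta^{1+\theta}.$$
By (3), there is a constant $S_*\ge S_0$ such that this is at most $-3\eta_t$ whenever $S_*\le S_t\le R$.

The following three statements hold together with probability at least $1-C\eta^\zeta$.

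(i) Whenever $s<t\le T$, steps $s,\dots,t-1$ are not large, and $S_k\in[S_*,R]$ for $s\le k<t$, we have $S_t\le S_s+1-\eta(t-s)$. This follows from Lemma 2 and a union bound over $s$.

(ii) $H_t\le\eta^{-1-2\zeta}$ for all $t<T$. The failure probability is at most $C\eta^{(\alpha-1)\zeta}$.

(iii) Large steps before $T$ are more than $2R/\eta$ apart. The failure probability is at most $CT(R/\eta)\eta^{(1-\theta)\alpha}\le C\eta^{\alpha/2-1-\alpha\theta-6\zeta}$.

Assume all three. Until a large step occurs, an excursion of $S$ above $S_*$ starts below $S_*+1$, and by (i) it stays below $S_*+2$. A large step from such a state gives $S_{t+1}\le S_t(1+\eta S_tH_t)^2\le C\eta^{-4\zeta}\le R-1$, by (ii). By (i) and (iii), $S$ then stays at most $R$ and falls below $S_*$ before the next large step. Induction over the large steps finishes the proof. ∎

#### A.2.2 Stage 2: The causes are protected

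Write $b=(b^x,b^z)$, $\delta=\beta-b^x-\Pi^\top b^z$, and $L(b)=\frac12\mathbb E(y-\langle b,X\rangle)^2$. Using Condition 2(b),
$$r=\langle\delta,x\rangle+\epsilon-\langle b^z,w\rangle,\qquad L(b)=\tfrac12\mathbb E\langle\delta,x\rangle^2+\tfrac12\mathbb E(\epsilon-\langle b^z,w\rangle)^2. \tag{5}$$
Let $\tau$ be the first time $t$ such that $S_t>R$, or $|\kappa_{t-1,i}|>1/2$ for some unit $i$ of $x$. This is a stopping time, and all units of $x$ are live before it.

**Lemma 4.** $\frac1T\sum_{s<T}\mathbb E\big[\|\delta_s\|^2\mathbf 1\{s<\tau\}\big]\le C\eta^{\theta-O(\zeta)}$.

*Proof.* Let $\ell=\lceil\eta^{\theta-\alpha/2}\rceil$ and fix $s\le T-\ell$.

*The comparator.* On $\{s<\tau\}$, let $a^\circ$ equal $a_s$ on the units of $z$. On the units of $x$, let it consist of the positive and negative parts of $b_s^x+\delta_s$. Then $\|a^\circ\|_1\le CR$, and (5) gives
$$0\le L(b^\circ)\le L(b_s)-c\|\delta_s\|^2. \tag{6}$$
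For a unit $i=(j,\pm)$ of $x$, we have $a_{s,j}^+a_{s,j}^-=\prod_{k<s}(1-\kappa_{k,i}^2)^2$, and both factors on the left are at most $R$. Therefore
$$\log(1/a_{s,i})\le\log R+4\sum_{k<s}\kappa_{k,i}^2\le\log R+4\sum_{k<s}(\eta RH_k)^\mu .$$
The units of $z$ contribute nothing to $D(a^\circ\|a_s)$. Hence
$$\mathbb E\big[D(a^\circ\|a_s)\mathbf 1\{s<\tau\}\big]\le CR\big(\log R+T(\eta R)^\mu\big)\le C\eta^{\mu-\alpha/2-O(\zeta)}. \tag{7}$$

*One window.* For $s\le k<s+\ell$, let $J_k$ indicate that $k<\tau$ and none of $\mathcal B_s,\dots,\mathcal B_{k-1}$ occurs. The steps with $J_k\mathbf 1_{\mathcal B_k^c}=1$ form an initial segment of the window, during which no unit dies. Sum Lemma 1 over this segment and use $D\ge0$. By convexity,
$$\mathbb E_k[r_k\langle b_k-b^\circ,X_k\rangle]\le L(b^\circ)-L(b_k).$$
By (4), truncation and second-order terms cost at most $CR(\eta R)^\mu$ per step. Thus
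$$\mathbb E\sum_kJ_k\eta_k\big(L(b_k)-L(b^\circ)\big)\le\mathbb E\big[D(a^\circ\|a_s)\mathbf 1\{s<\tau\}\big]+C\ell R(\eta R)^\mu .$$

Put $\Lambda_k=\mathbb E[L(b_k)\mathbf 1\{k<\tau\}]\in[0,CR^2]$. Replacing $\eta_k$ by $\eta_s$ above costs at most $C\eta R^2\ell^2/T$. Also $\Lambda_k\le\mathbb E[J_kL(b_k)]+CR^2\ell(\eta R)^{\alpha/2}$. Divide by $\eta_s\ell$ and use (6), (7) and $J_k\le\mathbf 1\{s<\tau\}$:
$$\frac1\ell\sum_{k=s}^{s+\ell-1}\Lambda_k\le\Lambda_s-c\,\mathbb E\big[\|\delta_s\|^2\mathbf 1\{s<\tau\}\big]+C\eta^{-O(\zeta)}\big(\eta^{\mu-1-\theta}+\eta^{\mu-1}+\eta^\theta\big).$$
The last term is at most $C\eta^{\theta-O(\zeta)}$.

*All windows.* Sum over $0\le s\le T-\ell$. The $\Lambda$ terms cancel, apart from boundary terms of total size at most $C\ell R^2$. The omitted times $s>T-\ell$ also contribute at most $C\ell R^2$. Since $\ell/T\le2\eta^\theta$, the claim follows. ∎

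For $t<\tau$ and a unit $i$ of $x$, (5) gives
$$|\kappa_{t,i}|\le\eta\|\delta_t\|H_t+\eta R\|x_t\|(|\epsilon_t|+\|w_t\|).$$
The right side exceeds $1/2$ with conditional probability at most $C(\eta\|\delta_t\|)^{\alpha/2}+C(\eta R)^q$. Use $\|\delta_t\|^{\alpha/2}\le(CR)^{\alpha/2-1}\|\delta_t\|$, Cauchy–Schwarz, and Lemmas 3 and 4 to obtain
$$\Pr(\tau\le T)\le C\big(\eta^\zeta+\eta^{\theta/2-O(\zeta)}+\eta^{q-\alpha/2-O(\zeta)}\big)\le C\eta^\zeta. \tag{8}$$
This proves part 1.

#### A.2.3 Stage 3: The effects are removed

**Lemma 5.** *If $S_t\le R$ and $\rho:=\|b_t^z\|\ge\sqrt\eta$, then a live unit of $z$ dies at step $t$ with conditional probability at least $c(\eta\rho)^{\alpha/2}$.*

*Proof.* If $b_j\ne0$, the unit $i(j)=(j,\operatorname{sgn}b_j)$ is live. Summing over such $j$ in the $z$ block,
$$\sum_j|b_j|\,\kappa_{i(j)}=\eta_t\,r\,\langle b^z,z\rangle .$$
Since $\|b^z\|_1\le\sqrt d\rho$, one of these units dies if the right side is at most $-\sqrt d\rho$.

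Choose $K_0$ with $\Pr(\|(x,y,z^\circ)\|\le K_0)\ge1/2$, and put $U=\langle b^z,\xi\rangle/\rho$. On that event,
$$|r+\rho U|\le K_0R,\qquad |\langle b^z,z\rangle-\rho U|\le K_0\rho .$$
Let $A=(8\sqrt d/(\eta\rho))^{1/2}$. For small $\eta$ we have $A\ge\max\{1,2K_0\}$ and $\rho A\ge\eta^{-1/4}\ge2K_0R$. So if also $|U|>A$, then
$$\eta_tr\langle b^z,z\rangle\le-\eta\rho^2A^2/8=-\sqrt d\rho .$$
By Condition 2(c), both events occur with probability at least $A^{-\alpha}/(2K)$. ∎

At most $2d$ steps can kill a unit, so the expected sum of these conditional probabilities is at most $2d$. Since $T\eta^{\alpha/2}\ge\eta^{-\zeta}$, Jensen's inequality gives
$$\frac1T\sum_{t<T}\mathbb E\big[\|b_t^z\|\mathbf 1\{t<\tau\}\big]\le C\eta^{2\zeta/\alpha}+\sqrt\eta\le C\eta^{2\zeta/\alpha}.$$
Now $b^x-\beta=-\delta-\Pi^\top b^z$. By Lemma 4, the same bound therefore holds with $b_t-\beta^*$ in place of $b_t^z$. By Markov's inequality and (8), the event
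$$\mathcal E=\Big\{\tau>T,\ \ \frac1T\sum_{t<T}\|b_t-\beta^*\|\le\eta^{\zeta/\alpha}\Big\}$$
has probability at least $1-C\eta^{\zeta/\alpha}$. This proves part 2. The next lemma proves part 3.

**Lemma 6.** *Assume Condition 1. Let $i$ be a unit of a spurious feature, and let $T'=\lfloor T/2\rfloor$. Then $\Pr(\mathcal E,\ i\text{ is live at }T')\le C\eta^\zeta$.*

*Proof.* Write $\Phi_i=\langle p,x\rangle+\langle v,e\rangle$. Some product $g_lv_l$ is nonzero.

*Case 1: $g_lv_l<0$ for some $l$.* Suppose $\|b_t-\beta^*\|\le c_0$ for a small constant $c_0$. The coefficient of $e_l$ in $r$ is then within $|g_l|/2$ of $g_l$. With probability at least $1/2$, independently of $e_l$, the vector $x$ and the other shocks are bounded by a constant. On this event $r\Phi_i\le C-ce_l^2$. So if $i$ is live, it dies with conditional probability at least $c\eta^{\alpha/2}$.

A unit dies at most once. The expected number of times $t<T$ with $i$ live and $\|b_t-\beta^*\|\le c_0$ is therefore at most $C\eta^{-\alpha/2}\le CT\eta^\zeta$. On the event in the lemma, this number is at least $T/4$. Markov's inequality concludes this case.

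*Case 2: $g_lv_l\ge0$ for all $l$.* Then $\mathbb E[\epsilon\Phi_i]>0$. We show that a surviving unit would grow beyond $R$.

First we exclude steps that nearly kill it. Let $\varrho=\exp(-\eta^{-\theta})$. By Condition 1(c), the map $e\mapsto(\epsilon,w)$ is onto. So, given $x$, the pair $(y,z)$ has a density bounded by a constant. Suppose that
$$S_t\le R,\qquad H_t\le\eta^{-2},\qquad |1+\kappa_{t,i}|<\varrho .$$
Then $|r_t|\le R/\eta$ and $|\kappa_{t,i}|\ge1/2$, so $|\eta_t\Phi_{t,i}|\ge\eta/(2R)$. For fixed $X_t$, this confines $y_t$ to an interval of length $4\varrho R/\eta$. Also $z_t$ lies in a cube of side $2/\eta$. The three conditions thus have probability at most $C\varrho R\eta^{-d-1}$. Moreover, $\Pr(\max_{t<T}H_t>\eta^{-2})\le CT\eta^\alpha$. Hence, outside an event of probability $C\eta^\zeta$,
$$|1+\kappa_{t,i}|\ge\varrho\quad\text{for all }t<\min\{\tau,T\}. \tag{9}$$
By (4) and Markov's inequality, outside another such event, at most $\eta^{-\theta}$ of the events $\mathcal B_t$ with $t<T$ occur.

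Let $F=\eta T\ge\eta^{1-\alpha/2}$ and $G_t=\kappa_{t,i}\mathbf 1\{t<\tau\}\mathbf 1_{\mathcal B_t^c}$. By (4), $\mathbb EG_t^2\le C(\eta R)^\mu$. For $t<\tau$,
$$\mathbb E_tG_t\ge\eta_t\big(\mathbb E[\epsilon\Phi_i]-C\|b_t-\beta^*\|\big)-C(\eta R)^\mu .$$
Note that $T(\eta R)^\mu=F\eta^{\mu-1-O(\zeta)}$. By the inequalities of Markov and Chebyshev, both $\sum_{t<T'}G_t^2$ and $|\sum_{t<T'}(G_t-\mathbb E_tG_t)|$ are at most $F\eta^\theta$, outside an event of probability $C\eta^\zeta$.

Suppose that $\mathcal E$ holds, $i$ is live at $T'$, and none of these exceptional events occurs. Use $\log(1+\kappa)\ge\kappa-\kappa^2$ on $\mathcal B_t^c$, and (9) on $\mathcal B_t$. Then
$$\log R\ge\log a_{T',i}=2\sum_{t<T'}\log(1+\kappa_{t,i})\ge F\big(c-C\eta^{\zeta/\alpha}-C\eta^\theta\big)-2\eta^{-2\theta}.$$
This is false for small $\eta$, because $2\theta<\alpha/2-1$. ∎

### A.3 Proof of Theorem 2

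#### A.3.1 Convergence in the absence of spikes

Let $0<\gamma\le1$. Let $G$ be a set of features, and let $\bar b$ be supported on $G$ with $\mathbb E[(y-\langle\bar b,X\rangle)X_j]=0$ for all $j\in G$. Let $\bar a$ consist of the positive and negative parts of $\bar b$. Put
$$V_t=D(\bar a\|a_t),\qquad \Delta_t=b_t-\bar b .$$
On a sublevel set of $V$, all weights are bounded, and those in the support of $\bar a$ are bounded away from zero. Conversely, by (3), there are constants $c_1>0$ and $K_1\ge V_0$ such that
$$\|\Delta_t\|\le c_1\ \Longrightarrow\ V_t\le K_1. \tag{10}$$

Let $\sigma$ be a stopping time such that, when it is finite, $V_\sigma\le K_1$ and all units live at $\sigma$ belong to features in $G$. Fix $\vartheta\in(0,1)$ and put
$$\lambda_t=\eta_t^\vartheta,\qquad \bar\kappa_t=\eta_t|r_t|\,\|X_{t,G}\| .$$
Call a step $t\ge\sigma$ a *spike* if $\bar\kappa_t>\lambda_t$. From time $\sigma$ onward, only a spike can kill a unit. Let $I_t$ indicate that $t\ge\sigma$, no spike precedes step $t$, and $V_k\le K_1+2$ for $\sigma\le k\le t$.

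**Lemma 7.** *Outside an event of probability at most*
$$C/n+\sum_{t\ge0}\mathbb E\big[I_t\mathbf 1\{\bar\kappa_t>\lambda_t\}\big], \tag{11}$$
*if $\sigma<\infty$, then there is no spike and $b_t\to\bar b$.*

*Proof.* Let $Y_t=I_t\mathbf 1\{\bar\kappa_t\le\lambda_t\}(V_{t+1}-V_t)$, read as zero when an indicator vanishes. When $I_t=1$, the vector $\Delta_t$ is bounded and supported on $G$, and $\bar\kappa_t\le C\eta_tH_t$. Lemma 1 gives $|Y_t|\le C\lambda_t$, $\mathbb E_tY_t^2\le C\lambda_t\eta_t$, and
$$\mathbb E_tY_t\le I_t\Big(-2\eta_t\Delta_t^\top\Sigma\Delta_t+C\,\mathbb E_t\big[\bar\kappa_t^2\mathbf 1\{\bar\kappa_t\le\lambda_t\}+\bar\kappa_t\mathbf 1\{\bar\kappa_t>\lambda_t\}\big]\Big). \tag{12}$$
With $\mu$ as in A.2, the error term is at most $C(\lambda_t\eta_t+\lambda_t^{1-\mu}\eta_t^\mu)\le C\eta_t^{1+c}$.

Apply Lemma 2 from each time $s$, with $\lambda=C\lambda_s$. The failure probabilities sum to at most $C/n$. Outside that event, with $\omega_s=C(n+s)^{-c}$,
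$$V_t\le V_s+\omega_s-\sum_{k=s}^{t-1}\eta_k\big(2\Delta_k^\top\Sigma\Delta_k-\omega_s\big) \tag{13}$$
whenever $I_k=1$ and step $k$ is not a spike for all $s\le k<t$.

*Boundedness.* By (10), the summands in (13) are positive while $V>K_1$. Before the first spike, an excursion above $K_1$ starts below $K_1+C\lambda_0$ and rises by at most $\omega_0$. So $I_t=1$ from $\sigma$ up to and including the first spike. Outside an event of probability (11), there is therefore no spike, and (13) holds for all $t>s\ge\sigma$.

*Convergence.* Each product $a_{t,j}^+a_{t,j}^-$ decreases to a limit $\pi_j$. Every limit point of $(a_t)$ lies in
$$M=\{a\ge0:\ a_j^+a_j^-=\pi_j\text{ for all }j\}.$$
Exactly one point $a^\infty\in M$ has coefficient vector $\bar b$. It is also the unique minimizer of $D(\bar a\|\cdot)$ on $M$, as we check coordinatewise.

- If $\pi_j>0$, write $a_j^\pm=\sqrt{\pi_j}\,e^{\pm\phi}$. The $j$th term is $2\sqrt{\pi_j}\cosh\phi-\bar b_j\phi$ plus a constant. It is strictly convex, with derivative $b_j-\bar b_j$.
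- If $\pi_j=0$, the pair $(\bar a_j^+,\bar a_j^-)$ is admissible, and it is the only zero of the $j$th term.

Let $V^\infty=D(\bar a\|a^\infty)$ and $\iota>0$. By compactness, $\|\Delta_t\|$ is bounded away from zero at all sufficiently late times with $V_t>V^\infty+\iota$. Since $\sum_t\eta_t=\infty$, (13) prevents $V$ from staying above this level forever. It also bounds the height of an excursion starting at a late time $s$ by $C\lambda_{s-1}+\omega_s$, which tends to zero. Hence $\limsup V_t\le V^\infty$, and every limit point equals $a^\infty$. ∎

#### A.3.2 The causal regime

Put $\eta=n^{-\gamma}$ and choose $\zeta\le\zeta_0$ with $\gamma(\alpha/2+\zeta)<1$. Then $T\le n$, and the steps satisfy the hypothesis of Theorem 1.

Let $G$ be the set of non-spurious features, and let $\bar b=\beta^*$. The vector $X_G$ depends only on $x$ and the shocks with $g_l=0$. So it is independent of $\epsilon$.

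Let $\sigma$ be the first time $t<T$ at which all spurious units are dead, all units of $x$ are live, and $\|\Delta_t\|\le c_1$. Set $\sigma=\infty$ if there is no such time. Theorem 1 gives $\Pr(\sigma=\infty)\le Cn^{-c}$. It remains to bound the sum in (11).

When $I_t=1$,
$$\bar\kappa_t\le\eta_t|\epsilon_t|\,\|X_{t,G}\|+\eta_t\|\Delta_t\|H_t .$$
By independence, $|\epsilon|\,\|X_G\|$ has finite moments of every order $q<\alpha$. The conditional probability of a spike is thus at most
$$C(\eta_t/\lambda_t)^q+C(\eta_t\|\Delta_t\|/\lambda_t)^{\alpha/2}. \tag{14}$$

We now sharpen (12). Take any $\mu'\in(1,\min\{2,\alpha/2\})$. The function $\psi(v)=\min\{v,v^2\}$ on $[0,\infty)$ satisfies
$$\psi(v)\le v^2,\qquad\psi(v)\le v^{\mu'},\qquad\psi(v+v')\le4\psi(v)+4\psi(v').$$
The error term in (12) is therefore at most
$$C\lambda_t^{-1}\mathbb E_t\psi(\bar\kappa_t)\le C\lambda_t^{-1}\big(\eta_t^2+(\eta_t\|\Delta_t\|)^{\mu'}\big).$$
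Write $(\eta_t\|\Delta_t\|)^{\mu'}=\eta_t^{\mu'/2}(\eta_t\|\Delta_t\|^2)^{\mu'/2}$ and apply Young's inequality. With $\nu=\min\{2,\mu'/(2-\mu')\}$, we get
$$\mathbb E_tY_t\le I_t\big(-c\,\eta_t\|\Delta_t\|^2+C\eta_t^{\nu-O(\vartheta)}\big).$$
Here and below, the constants in $O(\vartheta)$ depend only on $\alpha$ and $\mu'$.

Consider an epoch $N\le n+t<2N$, where $N=2^kn$ and $k\ge0$. The sum of $Y_t$ over the epoch telescopes, so it is at least $-(K_1+2)$. Hence
$$\frac1N\sum_{\text{epoch}}\mathbb E\big[I_t\|\Delta_t\|^2\big]\le C\big(N^{\gamma-1}+N^{-\gamma(\nu-1)+O(\vartheta)}\big).$$
Let $p=\min\{1,\alpha/4\}$. When $I_t=1$ we have $\|\Delta_t\|^{\alpha/2}\le C\|\Delta_t\|^{2p}$. By (14) and Jensen's inequality, the epoch contributes to (11) at most
$$CN^{O(\vartheta)}\Big(N^{1-\gamma q}+N^{1-\gamma\alpha/2-p(1-\gamma)}+N^{1-\gamma\alpha/2-p\gamma(\nu-1)}\Big). \tag{15}$$

Let $q\uparrow\alpha$ and $\mu'\uparrow\min\{2,\alpha/2\}$. The first exponent tends to $1-\gamma\alpha<0$. The other two have negative limits under the following conditions.

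| Range of $\alpha$ | Limit of $\nu$ | Second exponent | Third exponent |
|---|---|---|---|
| $2<\alpha<8/3$ | $\alpha/(4-\alpha)$ | $\gamma>4/\alpha-1$ | $\gamma>4/\alpha-1$ |
| $8/3\le\alpha<4$ | $2$ | $\gamma>4/\alpha-1$ | $\gamma>4/(3\alpha)$ |
| $\alpha\ge4$ | $2$ | $\gamma>0$ | $\gamma>2/(\alpha+2)$ |

All of these hold because $\gamma>\gamma_0$. Fix $q$ and $\mu'$ near their limits, and then take $\vartheta$ small. The bound (15) becomes $CN^{-c}$. Summing over the epochs gives $Cn^{-c}$, and Lemma 7 proves (a). ∎

#### A.3.3 The other two regimes

For (b), let $G$ contain all features, and take $\bar b=\Sigma^{-1}\mathbb E[yX]$ and $\sigma=0$. Choose $\vartheta$ with $\gamma(1-\vartheta)\alpha/2>1$. By (2), the sum in (11) is at most $C\sum_t(\eta_t/\lambda_t)^{\alpha/2}\le Cn^{-c}$, so Lemma 7 applies. Finally, $\bar b-\beta^*=\Sigma^{-1}\mathbb E[\epsilon X]$.

For (c), let $i=(j,\operatorname{sgn}\beta_j)$ and choose $l$ with $g_l\ne0$. Suppose $\|b_t-\beta^*\|\le c_0$ for a small constant $c_0$. Then $i$ is live, and the coefficient of $e_l$ in $r$ is within $|g_l|/2$ of $g_l$.

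For each sign, there is a fixed positive probability that $\Phi_i$ has that sign, that $|\Phi_i|\ge c$, and that $x$ and the shocks other than $e_l$ are bounded by a constant. These events are independent of $e_l$. If the sign is opposite to that of $g_le_l$ and $|e_l|>C/\eta_t$, then $\kappa_{t,i}\le-1$. So $i$ dies with conditional probability at least $c\eta_t^\alpha$.

The unit dies at most once. By Lévy's conditional Borel–Cantelli lemma, its conditional death probabilities have an almost surely finite sum. On $\{b_t\to\beta^*\}$ this sum diverges, since $\gamma\alpha\le1$. That event therefore has probability zero. ∎

### A.4 Examples

**Example 1 (One covariance, many causal answers).** Let $\Gamma\succ0$ be a covariance matrix for $(X,y)$, and let $N$ be any set of features. Order the variables as $X_N$, then $y$, then the remaining features. Generate them by applying the lower triangular Cholesky factor of $\Gamma$ to independent standardized Student $t_\alpha$ shocks.

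This is a linear model on a DAG. It has covariance $\Gamma$ and satisfies Condition 1, and its $\beta^*$ is the regression of $y$ on $X_N$. For generic $\Gamma$, these $2^d$ vectors are distinct. The population loss $L$ is the same for all $N$, so any procedure that sees only $L$ returns the same answer for all of them. By Theorem 2(a), SGD returns the right answer for each, with high probability. With Gaussian shocks the $2^d$ distributions coincide, and no method can distinguish them.

**Example 2 (A weak cause and a nearly perfect effect).** Let $x,\epsilon,\xi$ be independent standardized Student $t_3$ variables, and let
$$y=\beta x+\epsilon,\qquad z=y+s\xi,\qquad\beta,s>0 .$$
As $\beta,s\to0$, the correlation of $x$ with $y$ tends to $0$ and that of $z$ tends to $1$. Here $\gamma_0=4/9$ and $2/\alpha=2/3$. For fixed $\beta$ and $s$, with probability tending to one as $n\to\infty$,
$$b_t\to(\beta,0)\quad\text{if }\eta_t=(n+t)^{-1/2},\qquad\qquad b_t\to\Big(\frac{\beta s^2}{1+s^2},\frac1{1+s^2}\Big)\quad\text{if }\eta_t=(n+t)^{-1}.$$
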